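\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\hg}{\widehat g}

\title{In What Sense Does Guidance-Augmented GRPO Converge?\\ A Correction and a Short Coupling Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidance-Augmented GRPO (GA-GRPO) trains a language model on ordinary rollouts together with guided rollouts whose law is within total variation $\delta$ of the policy. The main theorem of Torres et al.\ (2026) asserts that its last iterate approaches stationarity at an inverse-square-root rate, up to an error $O(\delta\sqrt T)$. That theorem is false as stated, even without guidance, so we cannot prove it at full strength. We prove a corrected theorem from one coupling inequality and one telescoping sum. After $K$ steps with batches of $N$ questions and rollouts of length $T$, a randomly chosen iterate has expected squared gradient at most $O(1/K+1/N)+b^2$, where $b=O(\delta T)$. With a smaller step, the bound is $O(1/\sqrt K)+b^2$ for every batch size. The proof covers the finite-group estimator, including its empirical normalisation. One-parameter examples show that the noise term, the change of step size, the random iterate and the order $\delta T$ are all needed.
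\end{abstract}

\section{Introduction}
\label{sec:intro}

Group Relative Policy Optimization (GRPO) trains a reasoning model by comparing several rollouts on the same question \citep{shao}. On hard questions it helps to add rollouts produced with outside assistance, such as expert traces or hints \citep{yan,agrawal}. \citet{torres} model this assistance as a random rewriting of the question and call the resulting algorithm GA-GRPO. Their main result (their Theorem~1) states that steps of size $1/(\beta_G k)$ give
\begin{equation}
\label{eq:claim}
\E\|\nabla J_{\mathrm{GA}}(\theta_K)\|^2\;\le\;\frac{2\beta_G\Delta}{K}+\Rm^2\delta^2T .
\end{equation}
Here $J_{\mathrm{GA}}$ is the guided objective, $\beta_G$ its smoothness constant, $\Delta$ the initial optimality gap and $\delta$ the guidance divergence. They conclude that the iterates reach an $O(\Rm\delta\sqrt T)$-neighbourhood of stationarity for unguided GRPO. Their paper writes $T$ for both the number of steps and the rollout length. We call these $K$ and $T$, and our counterexamples to \eqref{eq:claim} allow $K=T$.

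Inequality \eqref{eq:claim} cannot hold. If training starts at an optimum and uses no guidance, the right side is zero, but sampling noise moves the iterate. The argument given for \eqref{eq:claim} discards this noise. It also replaces a weighted average by the last iterate, reports a factor $1/K$ after dividing by a sum of order $\log K$, and bounds a sum of $T$ vectors of norm at most $L$ by $L\sqrt T$.

We therefore give a short proof of the part that is true. The observation behind it is that guidance and a parameter update both move the rollout law in total variation. A single coupling then bounds both the bias of the estimator and the smoothness of the objective. Because we couple whole groups, the empirical mean and standard deviation in the advantages need no analysis.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a convergence theorem for GA-GRPO with arbitrary deterministic step sizes (Theorem~\ref{thm:main}). It controls the GRPO gradient and the mean guided update together. It requires no second-moment assumption, no Hessian computation and no smoothness of a guided objective.
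\item We refute \eqref{eq:claim} and the claimed radius within the model of \citet{torres}, and show why each of our changes is made (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} credits earlier work and Section~\ref{sec:method} fixes the model. The whole convergence proof is in Section~\ref{sec:theory}. The counterexamples are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} summarises.

\section{Related Work}
\label{sec:related}

\paragraph{RL for LLM Reasoning.} \citet{davis} show that, for binary rewards, GRPO ascends a monotone transform of the success probability. Lemma~\ref{lem:objective} repeats their argument. For non-binary rewards, \citet{yang} show that normalisation can change the direction of the mean update. For group-dependent rewards, \citet{gao} show that the update can have a rotational part. Our example A6 exhibits a similar rotation with ordinary rewards.

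\paragraph{External Guidance for RL Reasoners.} The guidance operator, the estimator, and the idea of bounding its bias by total variation are due to \citet{torres}. We use none of their lemmas. \citet{agrawal} stress that scoring a guided rollout under the original prompt and under the guided prompt are different algorithms, and they correct the mismatch by importance weighting. Example A5 rests on this distinction.

\paragraph{Theoretical Foundations.} The closest valid result is the bound of \citet{ajalloeian} for SGD with biased gradients, which takes smoothness, bias and noise bounds as hypotheses. \citet{he} give a bound of that kind for another GRPO variant, assuming smoothness. Our telescoping step is this standard argument, with the random stopping time of \citet{ghadimi}, and we claim no novelty for it. Our simplification is in deriving its hypotheses. Total-variation estimates also appear in earlier smoothness arguments for policy gradients \citep{zhang}. Example A3 transfers an argument of \citet[Theorem~1]{drori} to GRPO. Example A4 realises within GA-GRPO the cancellation of gradient by bias in \citet[Remark~5]{ajalloeian}.

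\section{Guidance-Augmented GRPO}
\label{sec:method}

\subsection{Problem Formulation}

For a question $q\sim P$, the policy generates $o=(a_1,\dots,a_T)$ over a finite vocabulary with probability $\pi_\theta(o\mid q)=\prod_t\pi_\theta(a_t\mid q,a_{<t})$, where $\theta\in\mathbb R^d$. The score is $S_\theta(o,q)=\nabla\log\pi_\theta(o\mid q)$. A group $\mathbf o=(o_1,\dots,o_m)$, with $m\ge2$, has rewards $R_i=R(o_i\mid q)$, mean $\bar R$ and variance $\hat\sigma^2=\frac1m\sum_i(R_i-\bar R)^2$. It contributes the update
\[
f_\theta(q,\mathbf o)=\frac1m\sum_{i=1}^m A_i\,S_\theta(o_i,q).
\]
The advantages may be \emph{standardised}, $A_i=(R_i-\bar R)/\hat\sigma$ with $0/0=0$, or only \emph{centred}, $A_i=R_i-\bar R$. For rewards in $[0,\Rm]$ we have
\begin{equation}
\label{eq:alpha}
\frac1m\sum_i|A_i|\le\alpha ,
\end{equation}
with $\alpha=1$ in the first case, by Cauchy--Schwarz, and $\alpha=\Rm$ in the second. For a fixed group, the advantages do not depend on $\theta$.

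\subsection{The Guidance Operator}

\begin{definition}[Guidance; \citealp{torres}]
A guidance operator is a Markov kernel $G$ on questions. Its rollout law and divergence are
\[
\pi^G_\theta(\cdot\mid q)=\E_{q'\sim G(\cdot\mid q)}\,\pi_\theta(\cdot\mid q'),\qquad
\delta_G(\theta)=\sup_q\TV\bigl(\pi^G_\theta(\cdot\mid q),\pi_\theta(\cdot\mid q)\bigr).
\]
\end{definition}

\subsection{The GA-GRPO Estimator}

Draw $q\sim P$, a group $\mathbf o$ of independent rollouts from $\pi_\theta(\cdot\mid q)$, and a group $\mathbf o'$ of independent rollouts from $\pi_\theta^G(\cdot\mid q)$. For $\lambda\in[0,1]$, the estimator $\hg(\theta)$ is the average of $N$ independent copies of
\[
(1-\lambda)f_\theta(q,\mathbf o)+\lambda f_\theta(q,\mathbf o').
\]
Both groups are scored at the original question, as in the proof of Lemma~1 of \citet{torres}. Write $F_q(\theta,\mu)=\E_{\mathbf o\sim\mu^{\otimes m}}f_\theta(q,\mathbf o)$. The mean update is
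\begin{equation}
\label{eq:mean}
h_\lambda(\theta)=\E\,\hg(\theta)=\E_q\bigl[(1-\lambda)F_q(\theta,\pi_\theta(\cdot\mid q))+\lambda F_q(\theta,\pi^G_\theta(\cdot\mid q))\bigr].
\end{equation}
Given $\theta_0$ and deterministic steps $\eta_k>0$, the algorithm sets
\[
\theta_{k+1}=\theta_k+\eta_k\hg_k,\qquad \hg_k=\hg(\theta_k),\qquad 0\le k<K,
\]
with fresh samples at each step. \citet{torres} write a descent step. Replacing $R$ by $\Rm-R$ negates every advantage and converts one convention into the other.

\paragraph{The objective.} Taken literally, their GRPO objective is the expected advantage, which is identically zero because the advantages in a group sum to zero. If guided groups are centred in the same way, $J_{\mathrm{GA}}$ is also zero and \eqref{eq:claim} is vacuous. What their proofs use is that the GRPO objective $J$ satisfies $\nabla J=h_0$, and we adopt this meaning. The corresponding guided gradient is $h_\lambda$. One could instead differentiate the guided objective through the guided sampler, a reading treated in example A5. When $\lambda=0$, both readings give $\nabla J_{\mathrm{GA}}=\nabla J$.

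\subsection{Notation Table}

Table~\ref{tab:notation} collects the symbols used in the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T,\ K,\ m,\ N$ & Rollout length, number of steps, group size, batch size\\
$\alpha$ & Advantage bound in \eqref{eq:alpha}\\
$B=\sup_{\theta,o,q}\|S_\theta(o,q)\|$ & Score bound, at most $LT$\\
$b=2\lambda\alpha mB\delta$ & Bias bound\\
$M=\alpha(\beta T+mB^2)$ & Smoothness bound\\
$\Delta=\sup J-J(\theta_0)$ & Initial optimality gap\\
\bottomrule
\end{tabular}
\caption{Notation. The quantities $L,\beta,\delta,J$ are specified in Section~\ref{sec:assumptions}.}
\label{tab:notation}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumptions}
\label{sec:assumptions}

\begin{assumption}[Smoothness]
\label{asm:smooth}
There are $L,\beta>0$ such that each token log-probability is $L$-Lipschitz in $\theta$ and has a $\beta$-Lipschitz gradient.
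\end{assumption}

\begin{assumption}[Bounded Guidance Divergence]
\label{asm:div}
Almost surely, $\delta_G(\theta_k)\le\delta$ at every iterate.
\end{assumption}

\begin{assumption}[Bounded Reward]
\label{asm:reward}
Rewards lie in $[0,\Rm]$.
\end{assumption}

\begin{assumption}[Existence of the Objective]
\label{asm:objective}
There is a function $J$, bounded above, with $\nabla J=h_0$.
\end{assumption}

The first three are the assumptions of \citet{torres}. They imply that $B\le LT$ and that $S_\theta$ is $\beta T$-Lipschitz in $\theta$. By \eqref{eq:alpha},
\begin{equation}
\label{eq:pointwise}
\|f_\theta\|\le\alpha B,\qquad \|f_\theta-f_{\theta'}\|\le\alpha\beta T\|\theta-\theta'\|
\end{equation}
for every question and group. In particular $\|\hg\|\le\alpha B$. Their remaining assumption, $\E\|\hg\|^2\le\sigma_0^2+\lambda^2\Rm^2\delta^2T$, therefore holds automatically with $\sigma_0=\alpha B$.

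Assumption~\ref{asm:objective} makes their implicit premise explicit. It cannot be dropped in general (example A6), but it is automatic in the usual settings.

\begin{lemma}[The Objective; cf.\ \citealp{davis}]
\label{lem:objective}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:reward}, Assumption~\ref{asm:objective} holds if the advantages are centred or the rewards are binary.
\end{lemma}

\begin{proof}
By symmetry, $h_0=\E[A_1S_\theta(o_1,q)]$. Given $q,o_2,\dots,o_m$, this expectation is $\sum_{o_1}A_1\nabla\pi_\theta(o_1\mid q)$. Terms of $A_1$ that do not depend on $o_1$ contribute zero. For centred advantages we may thus take $J=(1-1/m)\E R$.

For binary rewards, $A_1$ equals $w_j\mathbf 1[o_1\text{ succeeds}]$ up to such a term, where $w_j$ depends only on the number $j$ of other successes. Let $p_\theta(q)$ be the success probability. Then
\[
h_0=\E_q[\phi(p_\theta(q))\nabla p_\theta(q)],\qquad \phi(x)=\sum_{j=0}^{m-1}w_j\binom{m-1}{j}x^j(1-x)^{m-1-j},
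\]
so we may take $J=\E_q\int_0^{p_\theta(q)}\phi(x)\,dx$. In both cases $J$ is bounded, and $B<\infty$ justifies differentiating under $\E_q$.
\end{proof}

\subsection{Bias and Smoothness of GA-GRPO}

\begin{lemma}[Coupling]
\label{lem:coupling}
Under Assumptions~\ref{asm:smooth}--\ref{asm:reward}, $\|h_\lambda(\theta_k)-h_0(\theta_k)\|\le b$ at every iterate, and $h_0$ is $M$-Lipschitz.
\end{lemma}

\begin{proof}
Take rollout laws $\mu,\mu'$ and draw $m$ independent pairs, each with marginals $\mu,\mu'$ and disagreement probability $\TV(\mu,\mu')$. The two resulting groups differ with probability at most $m\TV(\mu,\mu')$. By \eqref{eq:pointwise},
\begin{equation}
\label{eq:coupling}
\|F_q(\theta,\mu)-F_q(\theta',\mu')\|\le\alpha\beta T\|\theta-\theta'\|+2\alpha mB\,\TV(\mu,\mu').
\end{equation}
For the bias, take $\theta=\theta'=\theta_k$, let $\mu,\mu'$ be the guided and unguided laws, and use \eqref{eq:mean}.

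For smoothness, take $\mu=\pi_\theta(\cdot\mid q)$ and $\mu'=\pi_{\theta'}(\cdot\mid q)$. At every parameter, $\sum_o\|\nabla\pi_\theta(o\mid q)\|=\sum_o\pi_\theta(o\mid q)\|S_\theta(o,q)\|\le B$. Integrating along the segment from $\theta$ to $\theta'$ gives $2\TV(\mu,\mu')\le B\|\theta-\theta'\|$. Substitute this into \eqref{eq:coupling} and average over $q$.
\end{proof}

\subsection{Main Theorems}

\begin{theorem}[Convergence of GA-GRPO, Corrected]
\label{thm:main}
Suppose Assumptions~\ref{asm:smooth}--\ref{asm:objective} hold. Let $H=\sum_{k<K}\eta_k$, and choose $\tau\in\{0,\dots,K-1\}$ independently of the run, with $\Pr(\tau=k)=\eta_k/H$. Then
\begin{equation}
\label{eq:main}
\E\bigl[\|\nabla J(\theta_\tau)\|^2+\|h_\lambda(\theta_\tau)\|^2\bigr]\le\frac{2\Delta}{H}+b^2+\frac MH\sum_{k<K}\eta_k^2\,\E\|\hg_k\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $u_k=\nabla J(\theta_k)$ and $v_k=h_\lambda(\theta_k)=\E[\hg_k\mid\theta_k]$. The two parts of Lemma~\ref{lem:coupling} give
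\begin{gather*}
2\langle u_k,v_k\rangle=\|u_k\|^2+\|v_k\|^2-\|u_k-v_k\|^2\ge\|u_k\|^2+\|v_k\|^2-b^2,\\
J(\theta_{k+1})-J(\theta_k)\ge\eta_k\langle u_k,\hg_k\rangle-\tfrac12M\eta_k^2\|\hg_k\|^2 .
\end{gather*}
Since $\E\langle u_k,\hg_k\rangle=\E\langle u_k,v_k\rangle$, it follows that
\[
\eta_k\,\E\bigl[\|u_k\|^2+\|v_k\|^2\bigr]\le2\,\E[J(\theta_{k+1})-J(\theta_k)]+\eta_kb^2+M\eta_k^2\,\E\|\hg_k\|^2 .
\]
Sum over $k$ and divide by $H$. The increments of $J$ add up to at most $\Delta$.
\end{proof}

\begin{corollary}[Rates]
\label{cor:rates}
Let $V=\alpha^2B^2$. In the setting of Theorem~\ref{thm:main},
\[
\E\|\nabla J(\theta_\tau)\|^2\le b^2+
\begin{cases}
2M\Delta/K+V/N & \text{if }\eta_k=1/M,\\[2pt]
(2M\Delta+V)/\sqrt K & \text{if }\eta_k=1/(M\sqrt K),\\[2pt]
(2M\Delta+2V)/\log(K+1) & \text{if }\eta_k=1/(M(k+1)).
\end{cases}
\]
The last two bounds also hold for $\E\|h_\lambda(\theta_\tau)\|^2$. In all cases, $\|h_\lambda(\theta_\tau)\|\le\|\nabla J(\theta_\tau)\|+b$.
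\end{corollary}

\begin{proof}
In the first case, independence within the batch gives $\E\|\hg_k\|^2\le\E\|h_\lambda(\theta_k)\|^2+V/N$, and the $h_\lambda$ terms in \eqref{eq:main} cancel. In the other two, use $\|\hg_k\|^2\le V$. The third also uses $\sum_{j=1}^K1/j\ge\log(K+1)$ and $\sum_{j\ge1}1/j^2\le2$. The final inequality is the bias bound of Lemma~\ref{lem:coupling}.
\end{proof}

This completes the convergence proof. The next theorem, proved in Section~\ref{sec:analysis}, accounts for the differences from \eqref{eq:claim}. An \emph{instance} includes the choice of $\theta_0$ and $N$, neither of which is restricted in \eqref{eq:claim}.

\begin{theorem}[Necessity of the Corrections]
\label{thm:lower}
Fix $K\ge1$, $T\ge2$ and positive steps $\eta_0,\dots,\eta_{K-1}$. Each statement below holds for some instance with $d=1$, $m=2$, $\Rm=1$ and standardised advantages that satisfies Assumptions~\ref{asm:smooth}--\ref{asm:reward}. In \textup{(1)--(5)} the rewards are binary, $L=1$, $\beta=1/4$ and $\Delta\le1$.
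\begin{enumerate}
\item[\textup{(1)}] \textbf{Noise.} We have $\lambda=\delta=\Delta=0$, but $\E J'(\theta_k)^2>0$ for $1\le k\le K$. Hence inequality~\eqref{eq:claim} is false for every positive value of $\beta_G$.
\item[\textup{(2)}] \textbf{Harmonic steps.} If $\eta_k=\gamma/(k+1)$, then with $\lambda=\delta=0$ we have $\E J'(\theta_k)^2\ge c_\gamma/(1+\log K)^2$ for all $k\le K$, where $c_\gamma>0$ depends only on $\gamma$.
\item[\textup{(3)}] \textbf{Last iterate.} We have $\lambda=\delta=0$, but $\E J'(\theta_K)^2\ge1/17$.
\item[\textup{(4)}] \textbf{Radius.} For any prescribed $\lambda\in(0,1]$ and $\delta\in(0,1/T]$, we have $\E J'(\theta_k)^2\ge(\lambda\delta T/64)^2$ for all $k\le K$.
\item[\textup{(5)}] \textbf{Guided reward.} For any prescribed $\lambda\in(0,1]$, we have $\delta=0$, but $(1-\lambda)\E_{\pi_\theta}R+\lambda\E_{\pi_\theta^G}R$ has derivative $\lambda/4$ at every iterate.
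\item[\textup{(6)}] \textbf{No objective.} The rewards take three values, $\lambda=\delta=0$, and $h_0(\theta)=1/64$ for all $\theta$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

\paragraph{What Survives of the Rate.} The first bound of Corollary~\ref{cor:rates} has the form of \eqref{eq:claim} with the noise term restored. For $N\ge K$ it gives
\[
\E\|\nabla J(\theta_\tau)\|\le\sqrt{(2M\Delta+V)/K}+b ,
\]
which is the advertised inverse-square-root rate. At a fixed batch size we obtain that rate only for the squared norm. We have not optimised the dependence of $M$ and $V$ on $T$, nor that of $M$ and $b$ on $m$. Any other positive Lipschitz constant of $\nabla J$ may replace $M$.

\paragraph{What Survives of the Radius.} If the $T$ in \eqref{eq:claim} counts steps and the rollout length is fixed, our bias term is eventually the smaller one, since $b^2\le\Rm^2\delta^2K$ once $K\ge(2\alpha mB/\Rm)^2$. If $T$ is the rollout length, then $b=O(\delta\sqrt T)$ under the extra hypothesis $B\le L\sqrt T$, which is the score bound asserted by \citet{torres}. Without it the order is $\delta T$. In Theorem~\ref{thm:lower}(4), the upper bound $b\le4\lambda\delta T$ matches the lower bound up to an absolute constant. In particular, for $K=T$, $\lambda=1$ and $\delta=1/T$, the expected squared GRPO gradient is at least $64^{-2}$ at every iterate, while the right side of \eqref{eq:claim} is $O(1/T)$.

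\paragraph{Scoring at the Rewritten Question.} Suppose instead that each guided group shares one draw $q'\sim G(\cdot\mid q)$ and is scored by $\nabla\log\pi_\theta(o\mid q')$. It is then an on-policy group for the pair $(q,q')$. In either setting of Lemma~\ref{lem:objective}, Lemmas~\ref{lem:objective} and~\ref{lem:coupling} show that the mean update is the gradient of a bounded $M$-smooth function. The proof of Theorem~\ref{thm:main} applies to that guided objective with $b=0$.

\section{Analysis}
\label{sec:analysis}

Examples A1--A6 prove the six parts of Theorem~\ref{thm:lower} in order. For $m=2$, standardisation gives
\begin{equation}
\label{eq:pair}
f_\theta(q,\mathbf o)=\tfrac12\operatorname{sgn}(R_1-R_2)\bigl(S_\theta(o_1,q)-S_\theta(o_2,q)\bigr).
\end{equation}
For rewards in $\{0,1\}$ the sign equals $R_1-R_2$. Hence $F_q(\theta,\mu)=\operatorname{Cov}_\mu(R,S_\theta)$, and we may take $J$ to be the success probability.

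Unless stated otherwise, there is one training question $q$, guidance is the identity, $\lambda=0$, $N=1$ and $\theta_0=0$. Tokens are independent bits given the question, and unspecified tokens are uniform. Let $p(\theta)=1/(1+e^{-\theta})$, so that $p'=p(1-p)$. A bit with mean $p(c\theta)$, where $|c|\le1$, satisfies Assumption~\ref{asm:smooth} with $L=1$ and $\beta=1/4$. So does a bit with a constant mean in $(0,1)$.

Two examples use the \emph{large-batch limit}. Define $\bar\theta_0=\theta_0$ and $\bar\theta_{k+1}=\bar\theta_k+\eta_kh_\lambda(\bar\theta_k)$. In our examples $h_\lambda$ is continuous, and $\E|\hg_k-h_\lambda(\theta_k)|^2\le V/N$. By induction on $k$, we get $\theta_k\to\bar\theta_k$ in probability as $N\to\infty$. Since $J'$ is bounded and continuous, $\E J'(\theta_k)^2\to J'(\bar\theta_k)^2$ for each $k\le K$.

\paragraph{A1. Noise.} Let $a_1,a_2$ have mean $p(\theta)$, and let $R=\mathbf 1[a_1\ne a_2]$. Then $J=2p(1-p)$ is maximal at $0$, so $\Delta=0$, and $J'(\theta)\neq0$ for $\theta\ne0$. With positive probability, the first two rollouts begin with $(0,1)$ and $(1,1)$, and each of the remaining $K-1$ groups has tied rewards. On this event the first group has rewards $1,0$ and scores $0,1$. By \eqref{eq:pair}, $\theta_1=\dots=\theta_K=-\eta_0/2\neq0$. \hfill$\square$

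\paragraph{A2. Harmonic Steps.} Let $a_1$ have mean $p(\theta)$ and let $R=a_1$, so $J=p$. By \eqref{eq:pair}, the iterate increases by $\eta_k/2$ with probability $2p'(\theta_k)\le2e^{-\theta_k}$ and otherwise stays put. Therefore
\[
\E e^{\theta_{k+1}}\le\E e^{\theta_k}+2(e^{\eta_k/2}-1)\le\E e^{\theta_k}+e^{\gamma/2}\eta_k .
\]
Summing gives $\E e^{\theta_k}\le(1+\gamma e^{\gamma/2})(1+\log K)$ for $k\le K$. Since $\theta_k\ge0$, we have $J'(\theta_k)\ge e^{-\theta_k}/4$. Jensen's inequality now yields $\E J'(\theta_k)^2\ge(4\,\E e^{\theta_k})^{-2}$, which is the claim. \hfill$\square$

\paragraph{A3. Last Iterate.} Use the policy and reward of A2. Following \citet{drori}, we vary the starting point. The map $\theta_0\mapsto\bar\theta_K$ is continuous, and $|\bar\theta_K-\theta_0|\le\frac14\sum_k\eta_k$. By the intermediate value theorem, some $\theta_0$ has $\bar\theta_K=0$. From this start, $\E J'(\theta_K)^2\to p'(0)^2=1/16$ as $N\to\infty$, so a large $N$ suffices. \hfill$\square$

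\paragraph{A4. Radius.} Set
\[
c=\frac{\lambda\delta(1-\delta)(T-1)}{4-\lambda\delta^2}\in(0,1).
\]
On $q$, let $a_1$ have mean $p(c\theta)$ and let $a_2,\dots,a_T$ have mean $p(-\theta)$. Take $R=a_1$, so $J(\theta)=p(c\theta)$. With probability $\delta$, guidance replaces $q$ by a question $q'$ on which every bit has mean $3/4$. It makes no other change. Thus $\delta_G(\theta)\le\delta$ for all $\theta$.

At $\theta=0$, the score is $ca_1-\sum_{t\ge2}a_t$ plus a constant. Its covariance with $R$ under the unguided law is $c/4$. Under the guided mixture,
\[
\operatorname{Var}(a_1)=\frac14-\frac{\delta^2}{16},\qquad \operatorname{Cov}(a_1,a_t)=\frac{\delta(1-\delta)}{16}\quad(t\ge2).
\]
Hence
\[
16\,h_\lambda(0)=c(4-\lambda\delta^2)-\lambda\delta(1-\delta)(T-1)=0,
\]
and $\bar\theta_k=0$ for all $k$. On the other hand, $1-\delta\ge1/2$ and $T-1\ge T/2$, so $J'(0)=c/4>\lambda\delta T/64$. The large-batch limit gives the claim. \hfill$\square$

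\paragraph{A5. Guided Reward.} Let all bits be uniform on $q$, and let $R=a_1$. Guidance always outputs a question $q'$ on which $a_1$ has mean $p(\theta)$. All scores at $q$ vanish, so $\theta_k=0$ for every $k$. The two rollout laws agree there, so Assumption~\ref{asm:div} holds with $\delta=0$. The mixed reward is $(1-\lambda)/2+\lambda p(\theta)$, whose derivative at $0$ is $\lambda/4$. Standardising by the on-policy mean and standard deviation, both $1/2$, only doubles this derivative. \hfill$\square$

\paragraph{A6. No Objective.} Take two equally likely questions $s\in\{-1,1\}$, the vocabulary $\{0,\frac12,1\}$, and $R=a_1$. Give these three values of $a_1$ the probabilities $x$, $1-x-y$ and $y$, where
\[
x=\frac14+\frac s8\sin\theta,\qquad y=\frac14+\frac s8\cos\theta .
\]
All three are smooth, periodic and at least $1/8$, so Assumption~\ref{asm:smooth} holds. Given $R_1=0,\frac12,1$, the conditional means of $\operatorname{sgn}(R_1-R_2)$ are $x-1$, $x-y$ and $1-y$. By \eqref{eq:pair} and symmetry, the mean update on question $s$ is
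\[
(x-1)x'-(x-y)(x'+y')+(1-y)y'=(1-x)y'-(1-y)x'=\frac1{64}-\frac{3s}{32}(\sin\theta+\cos\theta).
\]
Averaging over $s$ gives $h_0\equiv1/64$. So there is no stationary point, and no function that is bounded above has gradient $h_0$. \hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem of \citet{torres} is false in its stated form. A corrected version follows from one coupling of rollout groups and the usual telescoping sum. It includes a noise term, concerns a randomly chosen iterate, and needs steps larger than the harmonic schedule to reach a polynomial rate. Its radius is $O(\lambda\delta T)$ for a fixed group size, and this order is attained for $\delta\le1/T$. We have not determined whether the rate $K^{-1/2}$ for the squared gradient at a fixed batch size is optimal within this model.

\end{document}
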